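\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Bit-Optimal Intersection of Large Sets on Symmetric Tree Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the topology-aware massively parallel model, a round costs the largest ratio of transmitted bits to bandwidth over the links of a network. Hu, Koutris and Blanas showed how to intersect two sets $R,S$ of total size $N$ on a symmetric tree with node set $V$ in one round, within a factor $O(\log N\log|V|)$ of the optimal cost.

We close this gap when both sets have at least $c_0(|V|\log N)^{16}$ elements, for an absolute constant $c_0$. For every symmetric tree, all bandwidths and every initial placement, we determine the optimal randomized cost up to a constant factor and attain it in $O(\log\log N)$ rounds. No algorithm with a constant number of rounds has this guarantee. Under the same size assumption, our algorithm is within $O(\log|V|)$ of optimal on every symmetric network, and within $O(\log\log N)$ on symmetric networks that exclude a fixed minor, such as two-dimensional grids and tori. The algorithm uses shared randomness, and only communication is charged.
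\end{abstract}

\section{Introduction}

The links of a large cluster differ widely in bandwidth, and its data is seldom spread evenly. The topology-aware model of Blanas, Koutris and Sidiropoulos~\cite{BKS} accounts for both facts. Compute nodes exchange data through a network of routers, and each round is charged for its slowest link.

Hu, Koutris and Blanas~\cite{HKB} studied three tasks in this model on symmetric trees, measuring optimality separately for each initial placement of the data. For cartesian product and sorting they obtained constant factors, with cost counted in tuples. For set intersection, with cost counted in bits, they proved the lower bound $\Omega(C_{LB})$, where
\[
C_{LB}=\max_e \frac1{w_e}\min\{|R|,\,|S|,\,N_e,\,N-N_e\}.
\]
Here $w_e$ is the bandwidth of link $e$, and $N_e$ is the number of elements on one side of it. Their algorithm has cost $O(C_{LB}\log N\log|V|)$. They also asked for algorithms on topologies other than trees, and named grids and tori as examples. Later work~\cite{HK} treats binary joins, again on symmetric trees.

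In this paper we find the optimal cost of intersecting large sets on symmetric trees, and we extend the algorithm to all symmetric networks. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|l}
\hline
Symmetric topology & Rounds & Factor from optimal & Reference\\
\hline
tree & $1$ & $O(\log N\log|V|)$ & \cite{HKB}\\
tree & $O(\log\log N)$ & $O(1)$ & Theorem~\ref{thm:tree}\\
arbitrary & $O(\log\log N)$ & $O(\log|V|)$ & Theorem~\ref{thm:general}\\
fixed excluded minor & $O(\log\log N)$ & $O(\log\log N)$ & Theorem~\ref{thm:minor}\\
\hline
\end{tabular}
\caption{Randomized set intersection, with cost in bits. The last three rows assume $\min\{|R|,|S|\}\ge c_0(|V|\log N)^{16}$. The optimum is over algorithms with any number of rounds.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
Closing the gap takes both a stronger lower bound and a cheaper algorithm.

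\medskip\noindent\textbf{Symmetric trees} (Section~\ref{sec:tree}).
If a cut has $a$ elements of $R$ on one side and $b$ elements of $S$ on the other, then $\Omega(\log\binom{a+b}{a})$ bits must cross it. This two-party bound is essentially known. Our main result is that, under the size assumption, one algorithm meets it on all links of a tree at once, although routers cannot compute. The resulting cost can exceed $C_{LB}$ by a factor $\Theta(\log|V|)$ or $\Theta(\log N)$, so $C_{LB}$ is not attainable in general. It can also be smaller than the cost of the algorithm of~\cite{HKB} by a factor $\Theta(\log N)$.

The algorithm collects fingerprints through a hierarchy of groups, and shortens them as the groups grow. It then moves back down the hierarchy and removes false matches with longer and longer fingerprints.

\medskip\noindent\textbf{General symmetric topologies} (Section~\ref{sec:general}).
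The algorithm can run on a random tree embedded in the network. R\"acke's decomposition then gives the factor $O(\log|V|)$. For networks with an excluded minor we construct trees adapted to the placement, which lose only $O(\log\log N)$.

\medskip
Our size assumption is similar in kind to the one made for sorting in~\cite{HKB}, but stronger. We have not optimized its exponent, and we claim no improved algorithm for smaller sets.

\section{The Computational Model}

We use the model of~\cite{BKS,HKB}, restricted to symmetric networks.

\paragraph{Network.}
The network is a connected simple graph $G=(V,E)$ with $n=|V|\ge2$. Link $e$ has bandwidth $w_e>0$ in each direction. Some nodes compute, and the others only route. As in~\cite{HKB}, data sent to several destinations is counted once on each link it uses. We call this a \emph{multicast}.

\paragraph{Computation.}
The sets $R$ and $S$ come from a domain with at least $2N$ values. They are partitioned into \emph{fragments} $R_v,S_v$ held by the compute nodes $v$. The \emph{placement}, meaning the sizes of the fragments, is known to all nodes, and so is the network. The nodes share random bits. The elements emitted by the nodes must together form exactly $R\cap S$. We write $r=|R|$, $s=|S|$, $N=r+s$, and assume $1\le r\le s$.

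\paragraph{Cost.}
A round costs the maximum, over links $e$ and directions, of the number of bits sent divided by $w_e$. The costs of the rounds are added, and local computation is free. An algorithm \emph{has cost $C$} for a placement if, on every input with that placement, it is correct and spends at most $C$ with probability at least $3/4$.

All information that crosses a cut must be paid for. Formally, the two sides of any cut can simulate the algorithm by a two-party protocol that communicates only the bits crossing the cut. The lower bound of~\cite{HKB} rests on the same convention. Our algorithm respects it: the lengths and routes of its messages depend only on the network, the placement, the shared random bits, and some counts that it broadcasts explicitly.

\subsection{The Budget of a Cut}

Logarithms are binary. For $a,b>0$ let
\[
\varphi(a,b)=a\log(1+b/a),\qquad \Phi(a,b)=\varphi(a,b)+\varphi(b,a),
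\]
and let both be $0$ when $ab=0$. For integers, $\Phi(a,b)=\Theta(\log\binom{a+b}{a})$. For a set $A$ of nodes, or of fragments, let $r_A,s_A$ count its elements of $R$ and $S$, and let $\bar A$ be its complement. Define
\[
B(A)=\Phi(r_A,s_{\bar A})+\Phi(r_{\bar A},s_A),\qquad
\Psi(A)=\Phi(r_A,s)+\Phi(r,s_A).
\]
We call $B(A)$ the \emph{budget} of $A$. With $\delta(A)$ denoting the links between $A$ and $\bar A$, let
\[
C^*=\min\Big\{C:\ \sum_{e\in\delta(A)}\lfloor Cw_e\rfloor\ge B(A)\text{ for all }A\subseteq V\Big\}.
\]

\begin{lemma}\label{lem:phi}
The following hold.
\begin{enumerate}
\item[(a)] $\Phi$ is symmetric, nondecreasing, concave and homogeneous of degree one. It is subadditive in each argument, and $\sum_i\Phi(a_i,b_i)\le\Phi(\sum_ia_i,\sum_ib_i)$. If $a\le b$, then $a\le\varphi(a,b)\le\Phi(a,b)\le\varphi(a,b)+2a$.
\item[(b)] $B(A)\le\Psi(A)$. If $s_A\le s/2$, then $\Psi(A)\le3B(A)$.
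\item[(c)] Let $\theta_j(a,b)=2^j\min\{a,2^{-2^j}b\}$. Then $\sum_{j\ge0}\theta_j(a,b)=O(\varphi(a,b))$. If $1\le a,b\le N$, then $\theta_j(a,b)=\Omega(\varphi(a,b))$ for some $0\le j\le\log\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\varphi$ is the perspective of $\log(1+x)$, so it is concave and homogeneous, and it is nondecreasing in both arguments. The two additivity properties follow from concavity and homogeneity. The last bound uses $\log(1+x)\le2x$.

(b) The first claim is monotonicity. If $s_A\le s_{\bar A}$, then $\Phi(r_A,s)\le2\Phi(r_A,s_{\bar A})$, and $\Phi(r,s_A)\le\Phi(r_A,s_A)+\Phi(r_{\bar A},s_A)\le B(A)$.

(c) If $b\le2a$, then $\theta_0=b/2$, the sum is $O(b)$, and $\varphi(a,b)=\Theta(b)$. Otherwise let $i$ be the largest index with $2^i\le\log(b/a)$. Then $\theta_i=2^ia=\Theta(\varphi(a,b))$, and the terms up to $i$ add up to at most $2\theta_i$. Since $b<2^{2^{i+1}}a$, we have $\theta_{i+1+l}\le2\theta_i\cdot2^{l+1-2^l}$ for $l\ge0$. These terms add up to $O(\theta_i)$.
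\end{proof}

We use the standard Chernoff bounds. In particular, a sum of independent variables in $[0,M]$ with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/(3M)}$, and exceeds any $y\ge6m$ with probability at most $2^{-y/M}$.

\section{Set Intersection on Symmetric Trees}\label{sec:tree}

\subsection{Lower Bound}

The lower bound needs neither a tree nor the size assumption. Its two-party core is a form of the lopsided disjointness bound~\cite{MNSW,Pat}. We include a short proof for the version in which the two sides emit the intersection jointly.

\begin{theorem}\label{thm:lb}
On every symmetric network and for every placement, any algorithm for $R\cap S$ has cost $\Omega(C^*)$, regardless of its number of rounds.
\end{theorem}

\begin{proof}
Suppose that Alice holds $a\ge1$ elements, Bob holds $b\ge a$ elements, and they jointly emit the intersection using $c$ bits with error at most $1/4$. We first show that $c=\Omega(\Phi(a,b))$.

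Given $x,y\in\{0,1\}^a$, let Alice hold $(i,2-x_i)$ and Bob hold $(i,y_i)$ for $i\in[a]$. Here and below, sets are filled to the required size with fixed distinct values. Two more bits decide whether $x$ and $y$ are disjoint, so $c+2=\Omega(a)$ by the linear lower bound for disjointness~\cite{KS}. Also $c\ge1$, since a deterministic protocol without communication fails on one of the inputs $(e_1,e_1)$, $(e_1,0)$, $(0,e_1)$. Hence $c=\Omega(a)$.

Next let $k=\lfloor b/a\rfloor$. Take independent uniform $X_i\in[k]$ and $Y_{ij}\in\{0,1\}$ for $i\in[a]$, $j\in[k]$. Alice holds the values $(i,X_i,1)$ and Bob holds the values $(i,j,Y_{ij})$. With $2a$ more bits, the transcript determines all the bits $Y_{i,X_i}$ whenever the output is correct. Repeat a constant number of times, take majorities, and fix the coins. We obtain a deterministic protocol with at most $da$ bits, where $1\le d=O(1+c/a)$. Its transcript $\pi$ determines guesses $z_i$ for the bits $Y_{i,X_i}$, each wrong with probability at most $1/100$.

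Given $\pi$, the inputs $X$ and $Y$ remain independent. Consider the nonnegative quantities
\[
\log k-H(X_i\mid\pi)\qquad\text{and}\qquad\sum_j\big(1-H(Y_{ij}\mid\pi)\big).
\]
By subadditivity of entropy, each has average at most $d$ over $i$ and $\pi$. By Markov's inequality there is a pair $(i,\pi)$ for which both are at most $4d$ and $z_i$ is wrong with conditional probability at most $0.04$. Call $j$ good if $\Pr[Y_{ij}\ne z_i\mid\pi]\le0.1$. A good index contributes more than $1/2$ to the second quantity, so there are at most $8d$ of them. By independence, $X_i$ is good with conditional probability at least $0.6$. Thus either $8d>k$, or
\[
\log k-4d\le H(X_i\mid\pi)\le1+0.6\log(8d)+0.4\log k .
\]
In both cases $d=\Omega(\log k)$. Together with $c=\Omega(a)$, this gives $c=\Omega(a\log 2k)=\Omega(\Phi(a,b))$.

Now take an algorithm of cost $C$ and a set $A\subseteq V$. A run that spends at most $C$ sends at most $2\sum_{e\in\delta(A)}\lfloor Cw_e\rfloor$ bits across the cut, and we stop the simulation at that limit. Apply the two-party bound to the part of $R$ in $A$ and the part of $S$ in $\bar A$, with all other elements fixed and distinct. This uses at most $2N$ domain values. Do the same with $A$ and $\bar A$ exchanged. For an absolute integer constant $\gamma$ we obtain
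\[
B(A)\le\gamma\sum_{e\in\delta(A)}\lfloor Cw_e\rfloor\le\sum_{e\in\delta(A)}\lfloor\gamma Cw_e\rfloor .
\]
Therefore $C^*\le\gamma C$.
\end{proof}

\subsection{Warm-up on Sets of Comparable Size}\label{sec:warm}

In this subsection and the next, every fragment acts as a separate party, and the fragments are given in a linear order. An \emph{arc} is an interval of this order or the complement of one. The \emph{traffic} of an arc $A$ is the total number of bits sent between $A$ and $\bar A$, with a multicast counted once. Later the order will come from a traversal of a tree, so that both sides of every tree edge are arcs.

For now we bound expected traffic. We assume only that $r\ge n^4$ and that $r$ exceeds a sufficiently large constant.

\paragraph{Leaders.}
A \emph{list} is a sequence of elements sorted by the order of their fragments, and a \emph{segment} is a contiguous part of a list. The \emph{leader} of a segment is the owner of a uniformly random position in it, chosen with shared randomness.

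\begin{lemma}\label{lem:cross}
Let $\mathcal P$ partition a list into segments of length at most $M$, and let $\mathcal Q$ be a partition into segments that refines $\mathcal P$. Suppose that the leader of each $I\in\mathcal Q$ exchanges at most $c|I|$ bits with the leader of the segment of $\mathcal P$ containing $I$. If an arc $A$ holds $x_A$ elements of the list, then its traffic is always at most $2cM$, and is at most $2c\min\{x_A,M\}$ in expectation.
\end{lemma}

\begin{proof}
At most two segments of $\mathcal P$ meet both $A$ and $\bar A$, which gives the bound $2cM$. For $I\subseteq Z\in\mathcal P$, one of the two leaders is in $A$ with probability at most $|I\cap A|/|I|+|Z\cap A|/|Z|$. Multiplying by $c|I|$ and summing over $I$ gives $2cx_A$.
\end{proof}

\paragraph{Levels and fingerprints.}
Let $J$ be the largest integer with $2^J\le(\log r)/10$. For $j\ge0$ set
\[
k_j=2^{2^j-1},\qquad t_j=200\cdot2^j,\qquad q_0=1,\qquad q_{j+1}=2^{-t_j}.
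\]
A \emph{block} is a segment of length $x\in[r,10r]$. For $j\le J$, its \emph{level-$j$ segments} are obtained by cutting it at the positions $\lfloor lx/k_j\rfloor$, $0<l<k_j$. They have length between $r/(2k_j)$ and $20r/k_j$. For $j>J$, the level-$j$ segments are the single elements. Each level refines the previous one.

A shared random hash function assigns an independent bit string to each domain value. The \emph{$j$-fingerprint} of a value consists of the first $\lceil\log r\rceil+t_j$ bits of its string. There are $U_j<2r2^{t_j}$ possible $j$-fingerprints, and two distinct values have the same one with probability at most $q_{j+1}/r$. A multiset of at most $y$ of them can be written in $\lceil\log\binom{U_j+y}{y}\rceil$ bits. We repeatedly use the estimate
\begin{equation}\label{eq:code}
\log\binom{U_j+y}{y}=O\big(y\log(2+U_j/y)\big)=O(2^jy)\qquad\text{for }y\ge r\,2^{-O(2^j)}.
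\end{equation}
It applies when $y$ is the length of a level-$j$ segment. This includes $j>J$, because then $r<2^{10\cdot2^j}$.

\paragraph{Gathering.}
Consider a list that is cut into blocks. To \emph{gather it to level $i$}, we do the following for $j=J+1,J,\dots,i+1$. Each level-$j$ leader shortens the fingerprints of its segment to $(j-1)$-fingerprints, and sends this multiset to the leader of the enclosing level-$(j-1)$ segment. Afterwards, for every $j\ge i$, each level-$j$ leader holds the $j$-fingerprints of its segment.

A leader can \emph{pass down} a constant-size label for each element. It answers each multiset that it received with the labels in sorted order of fingerprints, and the sender matches them to its own records.

\begin{lemma}\label{lem:gather}
Gathering a list and passing labels down through all levels takes $O(\log\log r)$ rounds. If an arc holds $x_A$ elements of the list, its traffic is always $O(r)$, and is $O(\Phi(x_A,r))$ in expectation.
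\end{lemma}

\begin{proof}
By~\eqref{eq:code}, Lemma~\ref{lem:cross} applies between levels $j+1$ and $j$ with $c=O(2^j)$ and $M=20r/k_j$. The traffic is always $O(\sum_j2^jr/k_j)=O(r)$. Its expectation is $O(\sum_j\theta_j(x_A,r))$, and Lemma~\ref{lem:phi}(c) applies.
\end{proof}

\paragraph{Removing false matches.}
We cannot afford to send a long fingerprint across the network for every true match. Instead we use linear sketches, in which true matches cancel. This idea comes from set reconciliation~\cite{MTZ}.

For all positive integers $U,D$ there is a linear map $\mathbb Z^U\to\mathbb Z_P$, with $\log P=O(D\log(2+U/D))$, that is injective on vectors of $\ell_1$-norm at most $D$. To see this, note that at most $Q=\binom{2U+2D}{2D}$ integer vectors have norm at most $2D$. Take a prime $P\in(Q,2Q]$, so that $P>2D$. A random linear form vanishes on each nonzero such vector with probability $1/P$. Hence some form vanishes on none of them.

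\medskip\noindent\textbf{Algorithm} \textsc{Reconcile}$(R,S')$, for $|S'|\le9r$.
List the elements of $R$ and of $S'$ in one block, so that a common value appears twice. Gather the block to level $0$ using a hash function $h$. Call the level-$0$ leader the \emph{referee}, and label all elements alive. For $j=0,\dots,J$, set $D_j=\lceil108q_jr+20\log r\rceil$ and do the following.
\begin{enumerate}
\item The leader of each level-$j$ segment $I$ forms a vector $d_I\in\mathbb Z^{U_j}$. Its entry at a fingerprint is the number of alive $R$-elements of $I$ with that fingerprint, minus the number of such $S'$-elements. The leader sends the referee the sketch of $d_I$ with parameters $U_j,D_j$.
\item The referee adds the sketches and recovers $d=\sum_Id_I$, assuming $\|d\|_1\le D_j$. It sends the support of $d$ to every level-$j$ leader.
\item For each fingerprint in the support, each leader reports in two bits whether it has an alive element of $R$, and of $S'$, with that fingerprint. The referee returns the bitwise OR of the reports.
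\item An element dies if its fingerprint is in the support and was not reported for the other set. The labels are passed down one level.
\end{enumerate}
Finally, the owners emit the alive elements of $R$. All messages are padded to their maximum length.

\begin{lemma}\label{lem:rec}
\textsc{Reconcile} takes $O(\log\log r)$ rounds and emits $R\cap S'$ with probability $1-O(r^{-9})$. If an arc $A$ holds $s'_A$ elements of $S'$, its traffic is always $O(r)$, and is $O(\Phi(r_A,r)+\Phi(r,s'_A))$ in expectation.
\end{lemma}

\begin{proof}
Call an element \emph{$j$-matched} if some element of the other set has the same $j$-fingerprint. We claim that, as long as recovery succeeds, the elements alive after iteration $j$ are exactly the $j$-matched ones. By induction, a $j$-matched element and its partner are both alive before the iteration, so neither dies. An alive element that is not $j$-matched makes its entry of $d$ nonzero, so it dies.

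The two copies of a common value cancel in $d$. In iteration $0$ we have $\|d\|_1\le10r\le D_0$. In iteration $j\ge1$, the norm is at most the number of $(j-1)$-matched elements outside $R\cap S'$. Conditioned on the hash values of $S'$, the number of these in $R$ is a sum of independent indicators with mean at most $9q_jr$. It exceeds $D_j/2$ with probability at most $r^{-10}$. The same holds with the two sets exchanged. Finally, $t_J>10\log r$, so the probability that some element outside $R\cap S'$ is $J$-matched is at most $9r^{-9}$. This proves correctness.

By~\eqref{eq:code}, each level-$j$ leader exchanges $O(2^jD_j)$ bits with the referee. So Lemma~\ref{lem:cross} applies with $M=10r$ and
\[
c_j=O(2^jD_jk_j/r)=O\big(2^jk_jq_j+2^jk_j(\log r)/r\big).
\]
Since $q_j=2^{-100\cdot2^j}$ for $j\ge1$ and $k_j\le r^{1/10}$, we have $\sum_{j\le J}c_j=O(1)$. This part of the traffic is therefore always $O(r)$. Its expectation is $O(x_A)$, where $x_A=r_A+s'_A\le10r$, and hence is $O(\Phi(x_A,r))$. Lemma~\ref{lem:gather} and subadditivity complete the proof.
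\end{proof}

\subsection{Sets of Unequal Size}

When $s>r$, we first discard all but $O(r)$ elements of $S$. Copies of the fingerprints of $R$ are placed along the list of $S$, with fewer copies for longer fingerprints. The surviving elements of $S$ consult longer and longer fingerprints. A segment stops when it has too many survivors, because then most of them are true matches.

\medskip\noindent\textbf{Algorithm} \textsc{Filter}$(R,S)$, for $s>r$. Fingerprints come from a hash function $g$ that is independent of $h$.
\begin{enumerate}
\item Let $i\ge0$ be least with $2^i\ge\log(s/r)$. Gather $R$, as one block, to level $i$. The level-$i$ leaders send their $i$-fingerprints to the leader of the whole block, called the \emph{hub}. For every $j\le i$, the hub now knows the set $F_j$ of $j$-fingerprints of $R$.
\item Call a fragment $S_v$ \emph{large} if $|S_v|\ge nr$, and in that case let $j(v)\ge0$ be least with $2^{j(v)}\ge\log(|S_v|/r)$. The hub multicasts $F_j$ to the large fragments with $j(v)=j$. Each of them keeps the elements whose $j$-fingerprint is in $F_j$.
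\item The other fragments of $S$ form a list $L$. If $|L|<r$, keep all of $L$ and stop. Otherwise cut $L$ into $b=\lfloor|L|/r\rfloor$ blocks of length in $[r,2r)$, gather it to level $0$, and label its elements active.
\item Let $j^*\ge0$ be least with $q_{j^*+1}\le1/b$. For $j=0,\dots,j^*$:
\begin{enumerate}
\item Group the blocks into \emph{regions} of between $1/q_j$ and $2/q_j$ consecutive blocks. The hub multicasts $F_j$ to the leaders of the regions.
\item If a level-$j$ segment $I$ has more than $4q_j|I|$ active elements, its leader relabels them as \emph{frozen}. Otherwise it sends their $j$-fingerprints to the leader of its region, learns which ones are in $F_j$, and discards the other active elements. In both cases it exchanges messages of the length needed for $\lfloor4q_j|I|\rfloor$ fingerprints.
\item Pass the labels down one level.
\end{enumerate}
\item Pass the labels down to the owners, who keep the active and the frozen elements.
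\end{enumerate}
Here $b\le\min\{n^2,s/r\}$, so $j^*\le\min\{i,J\}$. Moreover $1/q_j\le b$ for $j\le j^*$, so the regions exist.

\begin{lemma}\label{lem:filter}
\textsc{Filter} takes $O(\log\log r)$ rounds and keeps a set $S'$ with $R\cap S\subseteq S'\subseteq S$. With probability $1-O(r^{-9})$ we have $|S'|\le8r$. The traffic of an arc $A$ is always $O(r\log N)$, and is $O(\Psi(A))$ in expectation.
\end{lemma}

\begin{proof}
Call the elements of $R\cap S$ true, and the other elements of $S$ false. True elements are never discarded.

\emph{Size.} Condition on the hash values of $R$. The false elements have their $j$-fingerprints in $F_j$ independently, each with probability at most $q_{j+1}$. For $j\le j^*$, every level-$j$ segment $I$ satisfies
\[
q_j|I|\ge n^{-2}r^{0.9}/2\ge r^{0.4}/2 .
\]
There are polynomially many segments in $r$. So with probability $1-e^{-\Omega(r^{0.4})}$, every such $I$ has at most $2q_j|I|$ active false elements at the start of iteration $j$. A segment that freezes its elements then freezes more true ones than false ones. Hence at most $r$ false elements are frozen. If step 3 stops early, it likewise keeps at most $r$ false elements.

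Any other false element that is kept has its fingerprint in $F_{j^*}$ or, for a large fragment, in $F_{j(v)}$. The expected number of false elements with this property is at most
\[
\frac{|L|}{b}+\sum_{S_v\text{ large}}|S_v|\Big(\frac r{|S_v|}\Big)^2\le2r+r,
\]
where the first term is absent if step 3 stops early. Their number exceeds $6r$ with probability at most $e^{-r}$. Adding the true elements gives $|S'|\le8r$.

\emph{Traffic.} Lemma~\ref{lem:gather} covers the two gatherings and the labels. We bound the three other kinds of messages, using $2^i=O(\log(1+s/r))$.

The messages to the hub have traffic $O(2^ir)$ by Lemma~\ref{lem:cross}. Their expected traffic is $O(2^ir_A)=O(\Phi(r_A,s))$.

For step 4(b), apply Lemma~\ref{lem:cross} with $c=O(2^jq_j)$ and $M=4r/q_j$. The traffic is always $O(2^jr)$. Since $q_j\le2\cdot2^{-2^j}$, its expectation is
\[
O(2^j\min\{q_js_A,r\})=O(\theta_j(r,s_A)).
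\]
The sums over $j$ are $O(2^ir)$ and $O(\Phi(r,s_A))$, respectively.

It remains to bound the multicasts. The set $F_j$ takes $O(2^jr)$ bits, so all multicasts together take $O(2^ir)$ bits. The hub is in $A$ with probability $r_A/r$, and this case contributes $O(2^ir_A)$ to the expectation. Otherwise a multicast counts only if it has a recipient in $A$. In step 2 this requires $s_A\ge2r$ and $2^j\le2\log(s_A/r)$, for a total of $O(\Phi(r,s_A))$. In step 4(a), every region has length at least $r/q_j$, so some recipient is in $A$ with probability at most $\min\{1,q_js_A/r\}$. This again contributes $O(\theta_j(r,s_A))$ for each $j$.
\end{proof}

\subsection{Algorithm on a Symmetric Tree}

Small expected traffic is not yet small cost. A leader may receive far more than its share, and different links may be the bottleneck in different rounds. We solve both problems by hashing the input into many independent slices, and starting them after random delays as in~\cite{LMR}. We state this step in a form that also serves Section~\ref{sec:general}.

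\begin{definition}\label{def:quality}
An \emph{embedded tree} in a graph $H$ is a tree with at most $2n$ edges, whose nodes are mapped to nodes of $H$. Each tree edge $f$ is mapped to a simple path $P_f$ between the images of its ends. Each nonempty fragment is attached to a tree node whose image stores it. We write $A_f$ for the fragments on one side of $f$.

The network $G$ has \emph{quality} $\lambda\ge1$ if the following holds for every connected subgraph $H$ and every placement of $R,S$ on $H$. Whenever positive capacities $u$ satisfy $u(\delta_H(A))\ge B(A)$ for all $A\subseteq V(H)$, there is a random embedded tree in $H$ with
\[
\E\sum_{f:\,e\in P_f}B(A_f)\le\lambda u_e\qquad\text{for every link $e$ of $H$.}
\]
\end{definition}

\begin{lemma}\label{lem:main}
There is an absolute constant $c_0$ with the following property. If $G$ has quality $\lambda$ and $r\ge c_0(n\log N)^{16}$, then $R\cap S$ can be computed in $O(\log\log N)$ rounds with cost $O(\lambda C^*)$, with probability at least $1-1/r$.
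\end{lemma}

\begin{proof}
Let $u_e=\lfloor C^*w_e\rfloor$, so that $u(\delta(A))\ge B(A)$ for all $A$. Let $\tau=r^{3/4}$, and note that $n^2\tau\le r^{7/8}$. Let $K$ be the power of two in $[\sqrt r,2\sqrt r)$. A third hash function $\sigma$ assigns each domain value to one of $K$ \emph{slices}.

\medskip\noindent\textbf{Step 1: light nodes.}
Call a node \emph{light} if it holds fewer than $\tau$ elements, and \emph{heavy} otherwise. Let $z$ be a node with the most elements of $S$. It has at least $s/n$ of them, so it is heavy. For each of its elements, a light node sends $z$ the value of $\sigma$ and the $O(\log r)$ bits of $h$ that \textsc{Reconcile} can read. For an element of $R$ it also sends the $O(\log s)$ bits of $g$ that \textsc{Filter} can read. From now on $z$ acts as the owner of these elements. The moved elements of $S$ are called \emph{exempt}, and will bypass \textsc{Filter}. In a final round, $z$ returns one bit per element to tell the original owner whether to emit it.

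To bound the cost, fix $A$ with $z\notin A$. Let $x,y\le n\tau$ count the elements of $R$ and $S$ on the light nodes of $A$. Since $s_{\bar A}\ge s/n$,
\[
B(A)\ge\Phi(x,s/n)\ge\tfrac18x\log s .
\]
One of $r_A,r_{\bar A}$ is at least $r/n$, and both $s_A$ and $s_{\bar A}$ are at least $y$. Hence also
\[
B(A)\ge\Phi(r/n,y)\ge\tfrac18y\log r .
\]
So $O(u(\delta(A)))$ bits originate in $A$. By the integral max-flow min-cut theorem, all bits can be routed to $z$ with $O(u_e)$ bits on each link. This costs $O(C^*)$, and so does the final round.

Let $B'$ denote the budgets of the new placement. By subadditivity,
\[
B'(A)\le B(A)+\Phi(x,s)+\Phi(r,y)=O(B(A)).
\]

\noindent\textbf{Step 2: thin links.}
Delete the links with $u_e<\tau/n^2$. This removes capacity at most $\tau/4$ from any cut. If a cut separates two heavy nodes, then
\[
B(A)\ge\min\{r_A,s_{\bar A}\}+\min\{r_{\bar A},s_A\}\ge\min\{r,\,s,\,r_A+s_A,\,r_{\bar A}+s_{\bar A}\}\ge\tau ,
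\]
so it retains capacity at least $3B(A)/4$. Every other cut has $B'(A)=0$. Thus all heavy nodes lie in one remaining component $H$, and $u(\delta_H(A))=\Omega(B'(A))$ for all $A\subseteq V(H)$. Definition~\ref{def:quality}, applied to a constant multiple of $u$, gives a random embedded tree with
\begin{equation}\label{eq:tree}
\E\sum_{f:\,e\in P_f}B'(A_f)=O(\lambda u_e).
\end{equation}

\noindent\textbf{Step 3: slices.}
Let $r_i,s_i$ be the sizes of the two sets in slice $i$. By Chernoff bounds, with probability $1-e^{-\Omega(\sqrt r)}$ every slice has
\[
\frac r{2K}\le r_i\le\frac{2r}K,\qquad s_i\ge\frac r{2K},\qquad\text{and at most }\frac r{2K}\text{ exempt elements.}
\]
Fix such a $\sigma$. Then $r_i\ge\sqrt r/4\ge n^4$ and $r_i\le4s_i$. The nodes broadcast their counts for every slice over all links of $H$.

Each slice independently samples an embedded tree. It orders the fragments by a preorder traversal of this tree, and routes its messages through the tree along the paths $P_f$. If the slice has more than $r_i$ non-exempt elements of $S$, it runs \textsc{Filter} on them, and gives up if more than $8r_i$ are kept. Otherwise it keeps them all. The numbers of kept elements are broadcast over $H$. The slice then runs \textsc{Reconcile} on its part of $R$ and on its kept and exempt elements, of which there are at most $9r_i$.

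Each slice needs at most $T=O(\log\log N)$ rounds. It starts after an independent uniform delay in $\{0,\dots,T-1\}$, so all slices finish within $2T$ rounds. By Lemmas~\ref{lem:rec} and~\ref{lem:filter}, all of them succeed with probability $1-O(r^{-4})$.

\medskip\noindent\textbf{Cost of Step 3.}
Let $B_i$ denote the budgets of slice $i$. For an edge $f$ of its tree, apply Lemmas~\ref{lem:rec} and~\ref{lem:filter} to a side of $f$ that holds at most half of the slice's elements of $S$. By $r_i\le4s_i$ and Lemma~\ref{lem:phi}(b), the expected traffic on $f$ is $O(B_i(A_f))$. Lemma~\ref{lem:phi}(a) gives $\sum_iB_i(A)\le B'(A)$ for every set $A$ of fragments. All slices draw their trees from the same distribution, so~\eqref{eq:tree} bounds their total expected traffic on a link $e$ by $O(\lambda u_e)$. Because of the delays, the expectation in any one round is $O(\lambda u_e/T)$.

The slices contribute independently. Each contributes at most $M=O(n\sqrt r\log N)$ bits to a link, since its tree has at most $2n$ edges. The broadcasts add $O(Kn\log N)=O(M)$ bits to each link. So with probability at least $1-r^{-3}$, the traffic on $e$ in a given round is
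\[
O(\lambda u_e/T+M\log r)=O(\lambda u_e/T).
\]
The last step holds because $TM\log r=O(n\sqrt r\log^3N)=O(\tau/n^2)$ and $u_e\ge\tau/n^2$. Take a union bound over the at most $2Tn^2\le r$ pairs of a link and a round. Since $u_e\le C^*w_e$, each of the $2T$ rounds costs $O(\lambda C^*/T)$. For large $c_0$, the failure probabilities add up to less than $1/r$.
\end{proof}

We can now prove the main result. For a link $e$ of a tree, let $A_e$ be the set of nodes on one side of it.

\begin{theorem}\label{thm:tree}
Let $G$ be a symmetric tree, and let $r=\min\{|R|,|S|\}\ge c_0(|V|\log N)^{16}$. For every placement, the optimal cost of computing $R\cap S$ is
\[
\Theta\Big(\max_{e\in E}\frac{B(A_e)}{w_e}\Big).
\]
This cost is attained in $O(\log\log N)$ rounds with probability at least $1-1/r$.
\end{theorem}

\begin{proof}
A tree has quality $1$, since every connected subgraph is an embedded tree in itself. By Theorem~\ref{thm:lb} and Lemma~\ref{lem:main}, the optimal cost is $\Theta(C^*)$.

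Let $C=\max_eB(A_e)/w_e$. Clearly $C\le C^*$. For the converse, root $G$ at a centroid with respect to the weights $|S_v|$. Let $A_e$ be the side below $e$, so that $s_{A_e}\le s/2$. A set $A$ that avoids the root is covered by the sets $A_e$ with $e\in\delta(A)$. By Lemma~\ref{lem:phi},
\[
B(A)\le\Psi(A)\le\sum_{e\in\delta(A)}\Psi(A_e)\le\sum_{e\in\delta(A)}3B(A_e)\le\sum_{e\in\delta(A)}\lfloor4Cw_e\rfloor ,
\]
where the last step uses that a nonzero budget is at least $1$. Since $B(A)=B(\bar A)$, this gives $C^*\le4C$.
\end{proof}

\paragraph{Remark.}
Three examples with unit bandwidths compare Theorem~\ref{thm:tree} with~\cite{HKB}.
\begin{itemize}
\item On a star with $p$ leaves, with $r=s$ and both sets spread evenly, the optimum is $\Theta((N/p)\log p)$, whereas $C_{LB}=N/p$.
\item On one link separating $R$ from $S$, with $r=\sqrt N$, the optimum is $\Theta(r\log N)$, whereas $C_{LB}=r$.
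\item On the same link with $r=s$, the optimum is $\Theta(N)$, whereas hashing whole elements to nodes costs $\Omega(N\log N)$.
\end{itemize}
The last example also shows that the number of rounds cannot be constant. Over a sufficiently large domain, deciding disjointness of two $k$-element sets with $t$ alternating messages takes $\Omega(k\log^{(t)}k)$ bits, where $\log^{(t)}$ is the $t$-fold iterated logarithm~\cite{ST}. A $t$-round algorithm on one link gives such a protocol with $O(t)$ messages.

\section{General Symmetric Topologies}\label{sec:general}

Theorem~\ref{thm:lb} and Lemma~\ref{lem:main} hold on all symmetric networks. It remains to bound the quality.

\subsection{Arbitrary Networks}

\begin{theorem}\label{thm:general}
On every symmetric network, if $r\ge c_0(|V|\log N)^{16}$, then $R\cap S$ can be computed in $O(\log\log N)$ rounds within a factor $O(\log|V|)$ of the optimal cost, with probability at least $1-1/r$.
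\end{theorem}

\begin{proof}
R\"acke~\cite{Rac} proved the following for every connected graph $H$ with capacities $u$ and at most $n$ nodes. There is a random tree whose leaves are the nodes of $H$, with inner nodes mapped to nodes of $H$ and edges $f$ mapped to paths $P_f$, such that every link $e$ satisfies
\[
\E\sum_{f:\,e\in P_f}u(\delta_H(A_f))=O(\log n)\,u_e .
\]
Here $A_f$ is the set of leaves on one side of $f$. Suppress tree nodes of degree two, shorten walks to simple paths, and attach the fragments to the leaves. This gives an embedded tree and does not increase the sum. Since $B(A_f)\le u(\delta_H(A_f))$, every network has quality $O(\log n)$.
\end{proof}

\subsection{Networks with an Excluded Minor}

Let $H$ be a connected graph that excludes a fixed minor. Constants in this subsection may depend on that minor. Give the links positive lengths, and let $d$ be the shortest-path metric. For nonnegative capacities $u$ on arbitrary pairs of nodes, let $u(\delta(A))$ be the capacity of the pairs separated by $A$, and let $\vol(u)=\sum_{\{v,w\}}u_{vw}\,d(v,w)$. We use two published results.
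\begin{itemize}
\item \emph{Padded partitions}~\cite{KPR,AGGNT}. There is a constant $\beta\ge1$ such that, for every $\Delta>0$, the nodes have a random partition into clusters of $d$-diameter at most $\Delta$ in which each node is \emph{padded} with probability at least $1/2$. A node is padded if its cluster contains the closed ball of radius $\Delta/\beta$ around it.
\item \emph{One tree for all concave costs}~\cite{GP}. Fix a root $o$ and integer masses $x_v\ge0$ in a finite metric. For a tree that connects the nodes of positive mass to $o$, define its $\psi$-cost as $\sum_fd(f)\,\psi(x(A_f))$, where $A_f$ is the side of $f$ without $o$. There is one tree whose $\psi$-cost is within an absolute constant of the minimum for every concave nondecreasing $\psi$ with $\psi(0)=0$.
\end{itemize}
The next two lemmas bound the minimum cost for $\psi(x)=\min\{x,M\}$ in terms of cuts. They combine padded partitions with the clustering and moat arguments that are standard for connected facility location, as in~\cite{GKKRY}.

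\begin{lemma}\label{lem:radius}
Let $x_v\ge0$ be masses, and let $\rho\ge0$ satisfy $|\rho(v)-\rho(w)|\le d(v,w)$ for all $v,w$. Suppose that $u(\delta(A))\ge x(A)$ whenever $A$ lies in the open ball of radius $\rho(v)$ around some node $v$. Then $\sum_vx_v\rho(v)=O(\vol(u))$.
\end{lemma}

\begin{proof}
For each $\Delta=2^i$, $i\in\mathbb Z$, let $V_\Delta=\{v:\Delta\le\rho(v)<2\Delta\}$. Fix a partition of diameter at most $\Delta/4$ in which the padded nodes of $V_\Delta$ carry at least half of its mass. Consider a cluster $Z$ whose set $Z^\circ$ of padded nodes of $V_\Delta$ is nonempty. For $0\le t\le\Delta/(4\beta)$, the set $A_{Z,t}=\{w:d(w,Z^\circ)\le t\}$ lies in $Z$, so $u(\delta(A_{Z,t}))\ge x(Z^\circ)$. Therefore
\[
\sum_Z\int_0^{\Delta/(4\beta)}u(\delta(A_{Z,t}))\,dt\ge\frac{\Delta\,x(V_\Delta)}{8\beta}.
\]
Fix an ordered pair $(v,w)$. If $v\in A_{Z,t}$ and $w\notin A_{Z,t}$, then $Z$ is the cluster of $v$, and $t$ lies in an interval of length at most $d(v,w)$. Moreover $3\Delta/4\le\rho(v)\le9\Delta/4$, which holds for at most two values of $\Delta$. So the left sides add up to at most $4\vol(u)$ over all $\Delta$, and $\sum_vx_v\rho(v)\le64\beta\vol(u)$.
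\end{proof}

\begin{lemma}\label{lem:rob}
Let $M>0$, and suppose that $u(\delta(A))\ge\min\{x(A),M\}$ for all $A$ with $o\notin A$. Then some spanning tree of the metric has $\psi$-cost $O(\vol(u))$ for $\psi(x)=\min\{x,M\}$.
\end{lemma}

\begin{proof}
Let $\rho(v)$ be the least radius at which the closed ball around $v$ contains $o$ or has mass at least $M$. Lemma~\ref{lem:radius} gives $\sum_vx_v\rho(v)=O(\vol(u))$.

Scan the nodes by nondecreasing $\rho$, starting with $o$. Make $v$ a \emph{center} if it is farther than $4\rho(v)$ from all earlier centers. Otherwise attach it to a center within that distance. The attachments cost at most $4\sum_vx_v\rho(v)$. Join the centers by a minimum spanning tree, of length $W$ say. It suffices to show that $MW=O(\vol(u))$.

Distinct centers $c,c'$ satisfy $d(c,c')>4\max\{\rho(c),\rho(c')\}$. Charging each center to its parent edge gives $\sum_{c\ne o}2\rho(c)\le W/2$. For $t>0$, join the centers at distance at most $t$, and consider the components $Q$ that avoid $o$. Their number, integrated over $t$, equals $W$. For fixed $t$, the sets $A_{Q,t}=\{v:d(v,Q)\le t/2\}$ are disjoint and avoid $o$.

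If some $c\in Q$ has $\rho(c)\le t/2$, then $x(A_{Q,t})\ge M$. The only other case is $Q=\{c\}$ with $t<2\rho(c)$. Hence
\[
\int_0^\infty\sum_Qu(\delta(A_{Q,t}))\,dt\ge MW/2 .
\]
If $v\in A_{Q,t}$ and $w\notin A_{Q,t}$, then $Q$ contains the centers nearest to $v$. With $d_v$ denoting their distance from $v$, we get $d_v\le t/2<d_v+d(v,w)$. So the integral is at most $4\vol(u)$.
\end{proof}

\begin{theorem}\label{thm:minor}
On every symmetric network that excludes a fixed minor, if $r\ge c_0(|V|\log N)^{16}$, then $R\cap S$ can be computed in $O(\log\log N)$ rounds within a factor $O(\log\log N)$ of the optimal cost, with probability at least $1-1/r$.
\end{theorem}

\begin{proof}
We show that the quality is $O(\log\log N)$. Let $H$, the placement and $u$ be as in Definition~\ref{def:quality}. There are finitely many embedded trees. By the minimax theorem and continuity, it suffices to find, for all positive link lengths $\ell$, an embedded tree with
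\[
\sum_f\ell(P_f)B(A_f)=O(\log\log N)\sum_e\ell_eu_e .
\]
Fix $\ell$ and its metric $d$, and note that $\vol(u)\le\sum_e\ell_eu_e$.

We first choose a root. Let $x_v=\Phi(r,s)|S_v|/s$. Let $\rho(v)$ be the least radius at which the closed ball around $v$ holds more than half of $S$. If $s_A\le s/2$, then concavity and Lemma~\ref{lem:phi}(b) give
\[
x(A)\le\Phi(r,s_A)\le\Psi(A)\le3u(\delta(A)).
\]
Lemma~\ref{lem:radius}, applied to $3u$, yields $\sum_vx_v\rho(v)=O(\vol(u))$. Let $o$ minimize $\rho$. The balls defining $\rho(v)$ and $\rho(o)$ intersect, so $d(v,o)\le2\rho(v)$.

Obtain $u'$ from $u$ by adding capacity $x_v$ to the pair $\{v,o\}$ for every $v\ne o$. Then $\vol(u')=O(\vol(u))$. Moreover
\begin{equation}\label{eq:rooted}
u'(\delta(A))\ge\Psi(A)/4\qquad\text{whenever }o\notin A.
\end{equation}
For $s_A\le s/2$ this was shown above. For $s_A>s/2$ it follows from $x(A)\ge\Phi(r,s)/2\ge\Psi(A)/4$.

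Now use the masses $|R_v|$. Consider the $O(\log\log N)$ cost functions $a\mapsto\theta_j(a,s)$ and $a\mapsto\theta_j(s,a)$, for $0\le j\le\log\log N$. Each is a multiple of $\min\{a,M\}$ for some $M$, and each is $O(\Phi(a,s))$. By~\eqref{eq:rooted} and Lemma~\ref{lem:rob}, with $u'$ suitably scaled, each has a tree of cost $O(\vol(u))$. By~\cite{GP}, one tree $\mathcal T_R$ has cost $O(\vol(u))$ for all of them. Their sum is $\Omega(\Phi(a,s))$ on the integers $0\le a\le N$, by Lemma~\ref{lem:phi}(c). Thus
\[
\sum_{f\in\mathcal T_R}d(f)\,\Phi(r_{A_f},s)=O(\log\log N)\vol(u).
\]
The same argument with the masses $|S_v|$ gives a tree $\mathcal T_S$ with this bound for $\Phi(r,s_{A_f})$.

Take disjoint copies of the two trees and identify their roots. Attach the fragments of $R$ to the first and those of $S$ to the second, and map the edges to shortest paths. The budget of an edge $f$ is then exactly $\Phi(r_{A_f},s)$ in the first tree and $\Phi(r,s_{A_f})$ in the second. This is the required embedded tree.
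\end{proof}

\section{Related Work}

The closest work is~\cite{HKB}, from which we take the problem, the notion of optimality for each placement, and the reduction from a cut to two parties. Hu and Koutris~\cite{HK} generalize its protocols to binary joins with skew on symmetric trees. Frisk and Koutris~\cite{FK} study queries on heterogeneous machines, which corresponds to a star.

For two parties with $k$ elements each, H{\aa}stad and Wigderson~\cite{HW} decide disjointness with $O(k)$ bits by repeatedly discarding elements. Sa\u{g}lam and Tardos~\cite{ST} determine the tradeoff between rounds and bits. Brody et al.~\cite{BCKWY} find the whole intersection with $O(k)$ bits in $O(\log^*k)$ rounds, and Huang et al.~\cite{HPZZ} study the dependence on the error probability. Testing fewer candidates with greater precision in each round is an idea from this line of work. Our contribution is to arrange such tests among many parties so that every cut stays within its own two-party budget.

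Chattopadhyay, Langberg, Li and Rudra~\cite{CLLR} treat multiparty disjointness and element distinctness on arbitrary graphs. In their model every node computes and each link carries one bit per round. Their bounds are tight up to polylogarithmic factors.

\section{Conclusion}

For sets of size at least $c_0(|V|\log N)^{16}$, the cost of intersection on a symmetric tree is determined up to a constant by the two-party problems on its links. The same cut bound is within $O(\log|V|)$ of the optimum on all symmetric networks, and within $O(\log\log N)$ when a fixed minor is excluded.

Several questions remain open. We do not know the optimal cost for smaller sets or on asymmetric networks, nor how many rounds a constant factor requires on trees. Our sketches are decoded by exhaustive search, which the model does not charge for. An implementation would need efficiently decodable sketches of the same length.

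\begin{thebibliography}{99}
\small
\bibitem{AGGNT} I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman, and K.~Talwar. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. In \emph{STOC}, 2014. arXiv:1311.3048.
\bibitem{BKS} S.~Blanas, P.~Koutris, and A.~Sidiropoulos. Topology-aware parallel data processing: Models, algorithms and systems at scale. In \emph{CIDR}, 2020.
\bibitem{BCKWY} J.~Brody, A.~Chakrabarti, R.~Kondapally, D.~Woodruff, and G.~Yaroslavtsev. Beyond set disjointness: The communication complexity of finding the intersection. In \emph{PODC}, 2014.
\bibitem{CLLR} A.~Chattopadhyay, M.~Langberg, S.~Li, and A.~Rudra. Tight network topology dependent bounds on rounds of communication. In \emph{SODA}, 2017. arXiv:1608.03313.
\bibitem{FK} S.~Frisk and P.~Koutris. Parallel query processing with heterogeneous machines. arXiv:2501.08896, 2025.
\bibitem{GP} A.~Goel and I.~Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. In \emph{FOCS}, 2010. arXiv:1004.2291, Theorem 4.4.
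\bibitem{GKKRY} A.~Gupta, J.~Kleinberg, A.~Kumar, R.~Rastogi, and B.~Yener. Provisioning a virtual private network: A network design problem for multicommodity flow. In \emph{STOC}, 2001.
\bibitem{HW} J.~H{\aa}stad and A.~Wigderson. The randomized communication complexity of set disjointness. \emph{Theory of Computing}, 3, 2007.
\bibitem{HK} X.~Hu and P.~Koutris. Topology-aware parallel joins. \emph{Proc. ACM Manag. Data}, 2(2), Article 97, 2024.
\bibitem{HKB} X.~Hu, P.~Koutris, and S.~Blanas. Algorithms for a topology-aware massively parallel computation model. In \emph{PODS}, 2021. arXiv:2009.11463.
\bibitem{HPZZ} D.~Huang, S.~Pettie, Y.~Zhang, and Z.~Zhang. The communication complexity of set intersection and multiple equality testing. In \emph{SODA}, 2020. arXiv:1908.11825.
\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 5(4), 1992.
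\bibitem{KPR} P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.
\bibitem{LMR} F.~T.~Leighton, B.~Maggs, and S.~Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.
\bibitem{MNSW} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem{MTZ} Y.~Minsky, A.~Trachtenberg, and R.~Zippel. Set reconciliation with nearly optimal communication complexity. \emph{IEEE Trans. Inf. Theory}, 49(9), 2003.
\bibitem{Pat} M.~P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem{Rac} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{STOC}, 2008.
\bibitem{ST} M.~Sa\u{g}lam and G.~Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In \emph{FOCS}, 2013. arXiv:1304.1217.
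\end{thebibliography}

\end{document}
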